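\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\ctr}{\mathrm{ctr}}
\newcommand{\flt}{\mathrm{flat}}

\begin{document}

\title{A Short Proof of Two-Phase Convergence of EM\\ for Low-SNR Multi-Reference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
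Multi-reference alignment (MRA) asks for a signal given noisy copies of it that have been circularly shifted at random. Balanov, Huleihel and Bendory showed that at low signal-to-noise ratio (SNR) the population expectation-maximization (EM) algorithm approaches the ground truth in two phases, with rates of order $\SNR$ and $\SNR^2$, and therefore needs $T\gtrsim\SNR^{-2}$ iterations. We give a short, self-contained proof of this theorem.

The ground truth is a fixed point of EM whatever its value. The Jacobian can therefore be read from the way the update depends on the ground truth, and shift symmetry leaves only four low-order terms in that dependence. No Gaussian moment has to be computed. The argument also identifies the constant in the slow rate, shows that it is positive, and gives error bounds that hold at every iteration.
\end{abstract}

\section{Introduction}

In cryo-electron microscopy and related imaging problems, each measurement shows the same object in an unknown pose and under heavy noise. Multi-reference alignment (MRA) is the simplest model with both features \cite{bendory2018,perry2019}.

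\subsection{Problem description}

Let $\T_\ell$ be the circular shift $(\T_\ell x)_j=x_{j-\ell}$ on $\R^d$, with indices in $\Z_d$. An observation of the unknown signal $x^\star$ is
\begin{align}\label{eq:model}
  Y=\T_Sx^\star+\xi,\qquad S\sim\mathrm{Unif}(\Z_d),\qquad \xi\sim\mathcal N(0,\sigma^2I_d),
\end{align}
with $S$ and $\xi$ independent. We put $\SNR\triangleq\|x^\star\|^2/(d\sigma^2)$.

\paragraph{The EM iteration.}
The EM algorithm \cite{dempster1977} undoes each possible shift and averages the results with their posterior probabilities. With infinitely many observations, it is the iteration $\hat x^{(t+1)}=M(\hat x^{(t)})$, where
\begin{align}\label{eq:M}
  M(x)\triangleq\E\sum_{\ell\in\Z_d}\gamma_\ell(x;Y)\,\T_\ell^{-1}Y,\qquad
  \gamma_\ell(x;y)\triangleq\frac{\exp(\langle y,\T_\ell x\rangle/\sigma^2)}{\sum_r\exp(\langle y,\T_r x\rangle/\sigma^2)}.
\end{align}
Its behavior near the ground truth is controlled by the Jacobian $J\triangleq\nabla M(x^\star)$.

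\paragraph{Earlier work in the low-SNR regime.}
Balanov, Huleihel and Bendory \cite[Theorem~3.6 and Corollary~3.8]{bhb} established two-phase convergence and the resulting iteration bound. Their proof, in Appendices B--D of \cite{bhb}, writes $J$ as an expected posterior covariance, inserts an expansion of the weights $\gamma_\ell$, and evaluates the resulting Gaussian moments by Isserlis' theorem.

The matrix $\sigma^{-2}(I-J)$ is the Fisher information, which has been studied in its own right. Fan \emph{et al.}\ \cite{fan2023} showed that for generic signals its eigenvalues split into three scales, belonging to the mean, the Fourier magnitudes and the Fourier phases. They also pointed out that this slows EM. Their proof uses a cumulant expansion of the likelihood and a reparametrization by invariant polynomials. Katsevich and Bandeira \cite{katsevich2023} gave a likelihood expansion for general Gaussian mixtures, and \cite{fan2024} treats continuous groups and projections. More recently, Balanov, Bendory and Edidin \cite[Proposition~2.10]{bbe} obtained the leading term of the Fisher information on each scale, for a wide class of models. They use Hermite expansions and expand the likelihood ratio, its reciprocal and the score in turn. The leading terms in Proposition~\ref{prop:J} below are thus known. What is new here is the short route to them and to the convergence theorem.

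\subsection{Main results}

We prove the following theorem of \cite{bhb} using only calculus and linear algebra. The precise statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:iter}.

\begin{thm}[Informal: Two phases and iteration complexity]
Near the ground truth, as $\SNR\to0$, the error in the Fourier magnitudes first shrinks by a factor $1-\Theta(\SNR)$ per iteration. The remaining error shrinks by a factor $1-\Theta(\SNR^2)$, so high accuracy takes $T\gtrsim\SNR^{-2}$ iterations.
\end{thm}

\paragraph{The idea of the proof.}
We write $M(x)=\nabla_x\Phi(x,x^\star)$ for one smooth function $\Phi(x,z)$ of the estimate $x$ and the ground truth $z$. Since the ground truth is always a fixed point, $\nabla_x\Phi(z,z)=z$. Differentiating gives $I-J=\nabla_z\nabla_x\Phi$. The Taylor terms of $\Phi$ that involve $x$ alone, which are the laborious ones, now play no role. Below degree eight, symmetry allows just four other terms, listed in Table~\ref{tab:terms}. Three of them are unaffected by the noise and can be written down at once. The coefficients of the fourth are never needed.

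\begin{table}[ht]
\centering\small
\caption{\textbf{The four terms of $\Phi$ that determine the local dynamics.}}
\label{tab:terms}
\medskip
\begin{tabular}{|c|l|l|}
\hline
\textbf{Degree in $(x,z)$} & \textbf{Depends on $z$ through} & \textbf{Effect on EM}\\
\hline\hline
$(1,1)$ & the mean & corrects the mean\\
$(2,2)$ & the power spectrum & contracts magnitudes at rate $\SNR$\\
$(3,3)$ & the bispectrum & contracts phases at rate $\SNR^2$\\
$(4,2)$ & the power spectrum & changes neither rate to leading order\\
\hline
\end{tabular}
\end{table}

The individual tools are familiar. The fixed-point property is the self-consistency of EM \cite{balakrishnan2017}. Differentiating such an identity along the diagonal is the classical way to derive information identities; compare \cite{dempster1977,oakes1999}. Expanding in cumulants and sorting terms by invariants follows \cite{fan2023,katsevich2023}. The saving comes from applying these tools to the dependence on the ground truth only.

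\paragraph{By-products.}
The constant in the slow rate, which \cite[Theorem~3.6]{bhb} states to be nonnegative, comes out explicit and positive. The neighborhood can be taken to be a ball of radius $\asymp\sigma\,\SNR^{3/2}$, and odd and even $d$ are treated together. The same expansion also gives the $\SNR^{-2}$ bound for initializations far outside this ball (Proposition~\ref{prop:global}).

\section{Preliminaries and fundamental properties}

\subsection{Notation}

As in \cite{bhb}, we fix $d\ge3$ and take $x^\star=\beta v$, where $\beta>0$ is small and $v$ is a fixed unit vector whose Fourier coefficients satisfy $\s V_k\ne0$ for all $k\ne0$. Dividing $x$, $x^\star$ and $Y$ by $\sigma$ turns \eqref{eq:M} into the same iteration with unit noise. \emph{We therefore set $\sigma=1$}; for general $\sigma$, read $\beta/\sigma$ for $\beta$. Thus $\SNR=\beta^2/d$.

Norms are Euclidean or operator norms. Unless stated otherwise, the constants $c,C,\beta_0>0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $d$ and $v$. The error is $e^{(t)}\triangleq\hat x^{(t)}-x^\star$.

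\paragraph{Fourier coordinates.}
Let $\omega=\exp(2\pi i/d)$. Sans-serif capitals denote unitary Fourier coefficients, $\s X_k=d^{-1/2}\sum_jx_j\omega^{-jk}$. Then $\s X_{-k}=\overline{\s X_k}$, and $\T_\ell$ multiplies $\s X_k$ by $\omega^{-k\ell}$. We write $\Delta$ for the set of ordered triples $(a,b,c)$ of nonzero frequencies with $a+b+c=0$ in $\Z_d$.

For $h\in\R^d$, define real numbers $\mu_k=\mu_{-k}$ and $\varphi_k=-\varphi_{-k}$ by
\begin{align}\label{eq:coords}
  \s H_k=(\mu_k+i\varphi_k)\s V_k\quad(k\ne0),\qquad\text{so that}\qquad
  \|h\|^2=\s H_0^2+\sum_{k\ne0}(\mu_k^2+\varphi_k^2)|\s V_k|^2 .
\end{align}
The three groups of coordinates $\s H_0$, $\mu$ and $\varphi$ give an orthogonal decomposition
\[
  \R^d=\V_\mean\oplus\V_\ctr\oplus\V_\flt,\qquad h=h_\mean+h_\ctr+h_\flt .
\]
The \emph{contracting} directions $\V_\ctr$ change the Fourier magnitudes of $v$, and the \emph{flat} directions $\V_\flt$ change its phases. These are the subspaces of \cite[Theorem~3.6]{bhb}. Since $d\ge3$, we have $\V_\flt\ne\{0\}$. The orthogonal projector onto $\V_\mean$ is $\Pi_\mean$.

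\subsection{A potential for the population EM map}

Define
\begin{align}\label{eq:Phi}
  \psi(x,y)\triangleq\log\Big(\frac1d\sum_{\ell}\exp\langle y,\T_\ell x\rangle\Big),\qquad
  \Phi(x,z)\triangleq\E\,\psi(x,z+\xi).
\end{align}
The function $\Phi$ does not depend on $\beta$ or $v$, so the low-SNR regime is simply a neighborhood of $(x,z)=(0,0)$. The symbols $\nabla_x$ and $\nabla_z$ always refer to its first and second arguments. The next lemma is proved in Appendix~\ref{app:potential}.

\begin{lem}[The Jacobian as a mixed derivative]\label{lem:potential}
The function $\Phi$ is smooth, convex in $x$, and satisfies $\Phi(-x,-z)=\Phi(x,z)$. For all $x,z\in\R^d$,
\begin{align}\label{eq:self}
  M(x)=\nabla_x\Phi(x,x^\star),\qquad \nabla_x\Phi(z,z)=z .
\end{align}
Consequently $M(x^\star)=x^\star$, the matrix $J$ is symmetric and positive semidefinite, and
\begin{align}\label{eq:mixed}
  I-J=\nabla_z\nabla_x\Phi(x^\star,x^\star).
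\end{align}
\end{lem}

\section{EM convergence at low SNR}

We first expand $\Phi$ and read off the spectrum of $J$. We then compare the iterates with their linearization and deduce the two phases.

\subsection{Spectral structure of the Jacobian}

The following lemma, proved in Appendix~\ref{app:expansion}, is the main step.

\begin{lem}[Four-term expansion]\label{lem:expansion}
There are homogeneous quartic polynomials $q_k$ such that
\begin{align}\label{eq:expansion}
  \Phi(x,z)-\Phi(x,0)={}&\s X_0\s Z_0+\frac12\sum_{k\ne0}|\s X_k|^2|\s Z_k|^2
  +\frac16\sum_{\Delta}\s X_a\s X_b\s X_c\,\overline{\s Z_a\s Z_b\s Z_c}\notag\\
  &+\sum_{k\ne0}q_k(x)|\s Z_k|^2+R(x,z),
\end{align}
where $R$ is smooth and its derivatives of order at most $7$ vanish at the origin.
\end{lem}

Let $A$ be the symmetric operator that vanishes on $\V_\mean\oplus\V_\flt$ and acts on $\V_\ctr$ by multiplying the $k$-th Fourier coefficient by $2|\s V_k|^2$. Substituting \eqref{eq:expansion} into \eqref{eq:mixed} gives the next result; see Appendix~\ref{app:J}.

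\begin{proposition}[Jacobian and spectral radius]\label{prop:J}
There is a symmetric matrix $B$, independent of $\beta$, such that
\begin{align}\label{eq:J}
  I-J=\Pi_\mean+\beta^2A+\beta^4B+O(\beta^6),
\end{align}
and, in the coordinates \eqref{eq:coords},
\begin{align}\label{eq:B}
  \langle h,Bh\rangle=\frac16\sum_{\Delta}|\s V_a\s V_b\s V_c|^2(\varphi_a+\varphi_b+\varphi_c)^2
  \qquad\text{for }h\in\V_\flt .
\end{align}
The number $\kappa\triangleq\min\{\langle h,Bh\rangle:h\in\V_\flt,\ \|h\|=1\}$ is positive, and the spectral radius of $J$ is
\begin{align}\label{eq:rho}
  \rho=1-\kappa\beta^4+O(\beta^6).
\end{align}
\end{proposition}

For odd $d$, the form \eqref{eq:B} is the Hessian at the origin of the bispectral phase objective of \cite[Theorem~4.28]{fan2023}.

\subsection{Local convergence of the iterates}

Write $g\triangleq1-\rho\asymp\beta^4$ for the spectral gap. The next lemma shows that the linearization stays accurate, on the scale $\rho^t$, for all time. Its proof in Appendix~\ref{app:local} is the geometric summation familiar from Koenigs' linearization theorem \cite{koenigs1884}.

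\begin{lem}[Linearization at all times]\label{lem:local}
For $0<\beta\le\beta_0$ there is a radius $r_\beta\asymp\beta^3$ such that, if $\|e^{(0)}\|<r_\beta$, then for all $t\ge0$,
\begin{gather}
  \|e^{(t+1)}-Je^{(t)}\|\le\tfrac14g\,\|e^{(t)}\|,\qquad
  \|e^{(t)}\|\le\big(1-\tfrac34g\big)^t\|e^{(0)}\|,\label{eq:step}\\
  \|e^{(t)}-J^te^{(0)}\|\le\rho^t\,\|e^{(0)}\|^2/r_\beta .\label{eq:alltime}
\end{gather}
\end{lem}

\subsection{The two phases and the iteration complexity}

Let $P$ be the orthogonal projector onto the eigenspace of $J$ with eigenvalue $\rho$. The main theorem and its corollary are proved in Appendices~\ref{app:main} and~\ref{app:iter}.

\begin{thm}[Two-phase convergence]\label{thm:main}
There are constants $\beta_0,C>0$ such that the following holds whenever $0<\beta\le\beta_0$ and $0<\|e^{(0)}\|<r_\beta$.
\begin{enumerate}
\item \emph{(Fast phase.)} Let $\delta_0\in(0,1)$ and $t_*\triangleq\inf\{t\ge0:\|e^{(t)}_\ctr\|\le\delta_0\|e^{(t)}\|\}$. For $0\le t<t_*$,
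\begin{align}\label{eq:fast}
  1-2\beta^2\max_{k\ne0}|\s V_k|^2-\frac{C\beta^4}{\delta_0}
  \le\frac{\|e_\ctr^{(t+1)}\|}{\|e_\ctr^{(t)}\|}
  \le1-2\beta^2\min_{k\ne0}|\s V_k|^2+\frac{C\beta^4}{\delta_0}.
\end{align}
\item \emph{(Slow phase.)} If $e^{(0)}=sh$ with $Ph\ne0$, then
\begin{align}\label{eq:slow}
  \lim_{t\to\infty}\,\lim_{s\to0}\frac{\|e^{(t+1)}\|}{\|e^{(t)}\|}=\rho=1-\kappa\beta^4+O(\beta^6).
\end{align}
More generally, fix $\theta\in(0,1]$, and let $t\to\infty$ and $e^{(0)}\to0$ in any manner subject to $\|Pe^{(0)}\|\ge\theta\|e^{(0)}\|$. Then the ratio in \eqref{eq:slow} tends to $\rho$, and $\limsup\|e^{(t)}_\ctr\|/\|e^{(t)}\|\le C\beta^2$. In particular, if $C\beta^2<\delta_0$, then $t_*$ is finite for all small enough $e^{(0)}$ in this cone.
\end{enumerate}
\end{thm}

\begin{corollary}[Iteration complexity]\label{cor:iter}
Let $0<\beta\le\beta_0$ and $\theta\in(0,1]$. Suppose that $\|Pe^{(0)}\|\ge\theta\|e^{(0)}\|$ and $0<\|e^{(0)}\|\le\theta r_\beta/2$. Then, for all $t\ge0$,
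\begin{align}\label{eq:twosided}
  \frac\theta2\exp(-2\kappa\beta^4t)\le\frac{\|e^{(t)}\|}{\|e^{(0)}\|}\le\exp(-\kappa\beta^4t/2).
\end{align}
Hence, for any $\varepsilon>0$, the accuracy $\|e^{(t)}\|\le\varepsilon$ requires
\begin{align}\label{eq:iter}
  t\ge\frac1{2\kappa\beta^4}\log\frac{\theta\|e^{(0)}\|}{2\varepsilon}.
\end{align}
When $\varepsilon\le\theta^2\|e^{(0)}\|/4$, this is at least $(4\kappa\beta^4)^{-1}\log(\|e^{(0)}\|/\varepsilon)$.
\end{corollary}

By the upper bound in \eqref{eq:twosided}, the order $\beta^{-4}\asymp\SNR^{-2}$ is sharp.

\begin{remark}[Relation to the original statements]\label{rem:compare}
The wording above differs from \cite[Theorem~3.6 and Corollary~3.8]{bhb} in three places, each out of necessity.

(i) In \cite{bhb} the slowest eigenvector is taken to be the phase direction of a single frequency pair, and $e^{(0)}$ is assumed not to be orthogonal to it. Whenever such an eigenvector exists, that assumption implies $Pe^{(0)}\ne0$, so this case is covered. It need not exist. For $d=5$ and $p_k=|\s V_k|^2$, the form \eqref{eq:B} is
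\[
  p_1^2p_2(2\varphi_1-\varphi_2)^2+p_1p_2^2(\varphi_1+2\varphi_2)^2 .
\]
If $p_1\ne p_2$, its cross term is nonzero, so for small $\beta$ neither phase direction is an eigenvector of $J$.

(ii) For fixed $t$, the inner limit in \eqref{eq:slow} depends on the direction of approach, so the limit $e^{(0)}\to0$ has to be specified. We allow rays and cones. The proof in \cite{bhb} uses cones, through its Theorem~B.2.

(iii) Corollary~3.8 of \cite{bhb} is printed without the factor $\theta/2$ in \eqref{eq:iter}, for all $\varepsilon\le\|e^{(0)}\|$. Its proof \cite[Appendix~B.4.3]{bhb} takes $e^{(0)}$ small in terms of $\theta$, obtains this same factor, and absorbs it. Some such factor is needed when $\varepsilon$ is close to $\|e^{(0)}\|$. Indeed, let $f$ be a constant unit vector and let $h$ be a unit vector with $Jh=\rho h$. Adding a constant to $x$ does not change the weights $\gamma_\ell$, so $Jf=0$ and $f\perp h$. For $e^{(0)}=s(h+f)$ and $s\to0$, we get $\|e^{(1)}\|/\|e^{(0)}\|\to\rho/\sqrt2<3/4$. The accuracy $\frac34\|e^{(0)}\|$ is thus reached in one step, however small $\beta$ is.
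\end{remark}

\subsection{Fourier phases away from the ground truth}

The ball of radius $r_\beta$ is small compared with $\|x^\star\|=\beta$. Lemma~\ref{lem:expansion} also yields the iteration bound when the initial relative error is fixed. This complement, proved in Appendix~\ref{app:global}, is not used in the results above.

\begin{proposition}[Fixed relative accuracy]\label{prop:global}
Let $\hat x^{(0)}=\beta u$ for a fixed $u\in\R^d$ with $\s U_k\ne0$ for all $k\ne0$. Assume that no shift of $v$ has the same phases as $u$ at all nonzero frequencies. Then there are $c,\beta_0>0$, depending on $d,u,v$, such that for $0<\beta\le\beta_0$,
\[
  \min_\ell\|\hat x^{(t)}-\T_\ell x^\star\|\ge c\,\|x^\star\|\qquad\text{for all }0\le t\le c\,\beta^{-4}.
\]
\end{proposition}

The hypotheses hold for almost every $u$. The reason for the slow progress is that, up to fifth order, EM multiplies each non-mean Fourier coefficient by a positive number, and this leaves its phase unchanged.

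\section{Discussion and outlook}

\paragraph{Other group actions.}
Lemma~\ref{lem:potential} and the degree count behind Lemma~\ref{lem:expansion} apply to any finite group of orthogonal matrices. The cyclic group enters through its invariants of degree at most three and through the positivity of \eqref{eq:B}. For other groups, the corresponding positivity is a question about invariants, and it can be much harder \cite{fan2024}.

\paragraph{Scope.}
The dimension is fixed throughout, and we have not tracked how the constants depend on it. The results of \cite{bhb} on finite samples and on bias toward the initialization are separate from the two-phase theorem and are not treated here.

\appendix
\section*{Appendix}

\paragraph{Organization.}
Appendix~\ref{app:A} derives the spectrum of the Jacobian, and Appendix~\ref{app:B} turns it into the convergence theorem. Together they form the whole proof, which relies on none of the cited results. Appendix~\ref{app:global} proves the complementary Proposition~\ref{prop:global}.

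\section{The EM Jacobian at low SNR}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

We have
\[
  \nabla_x\psi=\sum_\ell\gamma_\ell\,\T_\ell^{-1}y,\qquad
  \nabla_y\psi=\sum_\ell\gamma_\ell\,\T_\ell x,\qquad
  \gamma_\ell=\tfrac1d\exp\big(\langle y,\T_\ell x\rangle-\psi\big).
\]
By induction, every derivative of $\psi$ of positive order is a polynomial in $x$, $y$ and the weights $\gamma_\ell\in[0,1]$. Also $|\psi|\le\|x\|\|y\|$. Hence $\Phi$ is smooth and may be differentiated under the expectation. It is convex in $x$ because log-sum-exp is convex. It is even because $\psi(-x,-y)=\psi(x,y)$ and $\xi$ is symmetric.

Shifting $y$ does not change $\psi(x,y)$, and $\T_S^{-1}Y$ has the law of $x^\star+\xi$. Therefore $M(x)=\E\nabla_x\psi(x,Y)=\nabla_x\Phi(x,x^\star)$. By Bayes' rule, $\gamma_\ell(x^\star;Y)=\mathbb P(S=\ell\mid Y)$, so
\[
  M(x^\star)=\E\big[\E[\T_S^{-1}Y\mid Y]\big]=\E[\T_S^{-1}Y]=x^\star .
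\]
This holds for every ground truth in $\R^d$, which proves \eqref{eq:self}. Finally, $J=\nabla_x^2\Phi(x^\star,x^\star)$ is the Hessian of a convex function, and differentiating $\nabla_x\Phi(z,z)=z$ at $z=x^\star$ gives \eqref{eq:mixed}.\qed

\subsection{Proof of Lemma~\ref{lem:expansion}}\label{app:expansion}

\paragraph{Step 1: Cumulants.}
For fixed $x$ and $y$, the map $s\mapsto\psi(sx,y)$ is the cumulant generating function of the random variable
\[
  \langle y,\T_Sx\rangle=\s X_0\s Y_0+\sum_{k\ne0}\s X_k\overline{\s Y_k}\,\omega^{-kS}.
\]
Its $m$-th cumulant $c_m(x,y)$ is a polynomial, homogeneous of degree $m$ in each of $x$ and $y$, and invariant under shifts of $y$. For $m\ge2$ it does not involve $\s Y_0$, since such cumulants ignore additive constants. The first three cumulants are the mean, the variance and the third central moment. As $\E\,\omega^{-kS}=0$ for $k\ne0$, they are
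\[
  c_1=\s X_0\s Y_0,\qquad c_2=\sum_{k\ne0}|\s X_k|^2|\s Y_k|^2,\qquad
  c_3=\sum_\Delta\s X_a\s X_b\s X_c\,\overline{\s Y_a\s Y_b\s Y_c}.
\]

\paragraph{Step 2: Counting degrees.}
The part of the Taylor series of $\Phi$ that has degree $m\ge1$ in $x$ is the polynomial $\E\,c_m(x,z+\xi)/m!$, and $\Phi(0,z)=0$. Terms that are odd in $\xi$ have mean zero. Hence this polynomial has components only of degrees $n=m,m-2,\dots$ in $z$, and the component with $n=m$ is $c_m(x,z)/m!$. Subtracting $\Phi(x,0)$ removes the components with $n=0$. Those left with $m+n\le7$ are
\[
  (m,n)=(1,1),\ (2,2),\ (3,3)\qquad\text{and}\qquad(m,n)=(3,1),\ (5,1),\ (4,2).
\]
The first three are the first three terms of \eqref{eq:expansion}.

\paragraph{Step 3: Shift symmetry.}
The last three components do not involve $\s Z_0$. They are invariant under shifts of $z$, because the law of $\xi$ is shift invariant. The shift $\T_1$ multiplies a monomial $\s Z_{k_1}\cdots\s Z_{k_n}$ by $\omega^{-(k_1+\dots+k_n)}$, so the monomials that occur have nonzero frequencies summing to zero. There are none for $n=1$. For $n=2$ they are $\s Z_k\s Z_{-k}=|\s Z_k|^2$. Thus the components $(3,1)$ and $(5,1)$ vanish, and the component $(4,2)$ has the form $\sum_{k\ne0}q_k(x)|\s Z_k|^2$.\qed

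\subsection{Proof of Proposition~\ref{prop:J}}\label{app:J}

\paragraph{Step 1: The expansion.}
By \eqref{eq:mixed}, we obtain $\langle h,(I-J)h\rangle$ by differentiating \eqref{eq:expansion} once in $x$ and once in $z$, both in the direction $h$, at $x=z=\beta v$. At that point, by \eqref{eq:coords},
\[
  \partial_h\s X_0=\s H_0,\qquad\partial_h|\s X_k|^2=2\beta\mu_k|\s V_k|^2,
\]
and likewise for $z$. The first two terms of \eqref{eq:expansion} therefore contribute
\[
  \s H_0^2+2\beta^2\sum_{k\ne0}\mu_k^2|\s V_k|^4=\langle h,(\Pi_\mean+\beta^2A)h\rangle .
\]
The next two terms are homogeneous of degree six, so they contribute $\beta^4\langle h,Bh\rangle$ for a fixed symmetric matrix $B$. The second derivatives of $R$ are $O(\beta^6)$ by Taylor's theorem. Since $I-J$ is symmetric, this proves \eqref{eq:J}.

If $h\in\V_\flt$, then $\mu=0$, so the term containing the $q_k$ contributes nothing. Moreover,
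\[
  \partial_h(\s X_a\s X_b\s X_c)=i\beta^2(\varphi_a+\varphi_b+\varphi_c)\,\s V_a\s V_b\s V_c ,
\]
which gives \eqref{eq:B}.

\paragraph{Step 2: Positivity.}
Suppose that \eqref{eq:B} vanishes, and set $\varphi_0=0$. Then $\varphi_{a+b}=\varphi_a+\varphi_b$ whenever $a$, $b$ and $a+b$ are nonzero. The same holds in the remaining cases, because $\varphi$ is odd. So $\varphi$ is a homomorphism from $\Z_d$ to $\R$, and hence is zero. This shows that $\kappa>0$.

\paragraph{Step 3: The spectral radius.}
As $J$ is positive semidefinite, $1-\rho$ is the minimum of $\langle h,(I-J)h\rangle$ over unit vectors $h$. A flat vector attaining $\kappa$ gives $1-\rho\le\kappa\beta^4+O(\beta^6)$. Conversely, let $h$ be a unit vector at distance $s$ from $\V_\flt$. Then $\langle h,Bh\rangle\ge\kappa-4\|B\|s$ and $\langle h,(\Pi_\mean+\beta^2A)h\rangle\ge c\beta^2s^2$. Minimizing over $s$, we get
\[
  \langle h,(I-J)h\rangle\ge\kappa\beta^4+\big(c\beta^2s^2-4\|B\|\beta^4s\big)-O(\beta^6)\ge\kappa\beta^4-O(\beta^6).
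\]
This proves \eqref{eq:rho}.\qed

\section{Two-phase convergence}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Since $\Phi$ is even, its third derivatives vanish at the origin, and so are $O(\beta)$ for $\|x\|,\|z\|\le2\beta$. By Taylor's theorem there is a constant $L>0$ such that
\[
  \|M(x^\star+e)-x^\star-Je\|\le L\beta\|e\|^2\qquad\text{for }\|e\|\le\beta\le1 .
\]
Put $r_\beta\triangleq g/(4L\beta)$, and choose $\beta_0\le1$ so small that $r_\beta\le\beta$ and $0<g\le4/9$. For $\|e\|<r_\beta$, the right-hand side is at most $g\|e\|/4$. As $\|J\|=1-g$, induction gives \eqref{eq:step}.

Let $q=1-\frac34g$. Then $\rho-q^2=\frac12g-\frac9{16}g^2\ge\frac14g$, and therefore
\begin{align*}
  \|e^{(t)}-J^te^{(0)}\|
  &=\Big\|\sum_{j<t}J^{t-1-j}\big(e^{(j+1)}-Je^{(j)}\big)\Big\|\\
  &\le L\beta\|e^{(0)}\|^2\sum_{j<t}\rho^{t-1-j}q^{2j}
  \le\frac{L\beta\,\rho^t\|e^{(0)}\|^2}{\rho-q^2}
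  \le\frac{\rho^t\|e^{(0)}\|^2}{r_\beta}.
\end{align*}
This is \eqref{eq:alltime}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Fast phase.}
Projecting onto $\V_\ctr$ and using \eqref{eq:J} and \eqref{eq:step}, we get
\[
  \big\|e^{(t+1)}_\ctr-(I-\beta^2A)e^{(t)}_\ctr\big\|\le C\beta^4\|e^{(t)}\| .
\]
For $t<t_*$ we have $\|e^{(t)}\|<\|e^{(t)}_\ctr\|/\delta_0$. On $\V_\ctr$, the symmetric operator $I-\beta^2A$ has eigenvalues $1-2\beta^2|\s V_k|^2$, which are positive for small $\beta$. The triangle inequality now gives \eqref{eq:fast}.

\paragraph{Slow phase.}
Fix $\beta$. By \eqref{eq:alltime}, if $\|Pe^{(0)}\|\ge\theta\|e^{(0)}\|$, then
\begin{align}\label{eq:align}
  \frac{\|\rho^{-t}e^{(t)}-Pe^{(0)}\|}{\|Pe^{(0)}\|}
  \le\frac1\theta\Big(\big\|(J/\rho)^t-P\big\|+\frac{\|e^{(0)}\|}{r_\beta}\Big).
\end{align}
Since $J$ is symmetric with spectrum in $[0,\rho]$, we have $(J/\rho)^t\to P$. So the right-hand side tends to zero as $t\to\infty$ and $e^{(0)}\to0$. Thus $\|e^{(t)}\|=(1+o(1))\rho^t\|Pe^{(0)}\|$, and the ratio of consecutive errors tends to $\rho$. Along a ray $e^{(0)}=sh$ with $Ph\ne0$, the inner limit in \eqref{eq:slow} exists, being $\|J^{t+1}h\|/\|J^th\|$ by \eqref{eq:alltime}. The iterated limit therefore equals the joint limit $\rho$.

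Finally, let $w=Pe^{(0)}$. Projecting $(I-J)w=gw$ onto $\V_\ctr$ and using \eqref{eq:J} gives $\beta^2Aw_\ctr=O(\beta^4\|w\|)$. Hence $\|w_\ctr\|\le C\beta^2\|w\|$. By \eqref{eq:align}, it follows that $\limsup\|e^{(t)}_\ctr\|/\|e^{(t)}\|\le C\beta^2$.\qed

\subsection{Proof of Corollary~\ref{cor:iter}}\label{app:iter}

We have $\|J^te^{(0)}\|\ge\rho^t\|Pe^{(0)}\|\ge\theta\rho^t\|e^{(0)}\|$. So \eqref{eq:alltime} gives $\|e^{(t)}\|\ge\frac\theta2\rho^t\|e^{(0)}\|$. For small $\beta$, \eqref{eq:rho} implies $\rho\ge\exp(-2\kappa\beta^4)$ and $\frac34g\ge\frac12\kappa\beta^4$. Together with \eqref{eq:step}, this proves \eqref{eq:twosided}, and taking logarithms gives \eqref{eq:iter}. If $\varepsilon\le\theta^2\|e^{(0)}\|/4$, then $\theta\|e^{(0)}\|/(2\varepsilon)\ge(\|e^{(0)}\|/\varepsilon)^{1/2}$, which gives the last claim.\qed

\section{Fixed relative accuracy: Proof of Proposition~\ref{prop:global}}\label{app:global}

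In this appendix, constants may also depend on $u$. Write $\hat x^{(t)}=\beta u^{(t)}$. By \eqref{eq:self},
\[
  M(x)-x=\nabla_x\Phi(x,x^\star)-\nabla_x\Phi(x,x),
\]
and the term $\Phi(x,0)$ cancels in this difference. Lemma~\ref{lem:expansion} then gives, uniformly for $u^{(t)}$ in a bounded set,
\begin{align}\label{eq:cubic}
  \s U_0^{(t+1)}=\s V_0+O(\beta^4),\qquad
  \s U_k^{(t+1)}=\Big(1+\beta^2\big(|\s V_k|^2-|\s U_k^{(t)}|^2\big)\Big)\s U_k^{(t)}+O(\beta^4)\quad(k\ne0).
\end{align}

\paragraph{Step 1: The magnitudes stay in a fixed interval.}
Choose $b>\max(\|u\|,1)$, and choose $a>0$ smaller than all $|\s U_k|$ and $|\s V_k|$ with $k\ne0$. For small $\beta$, the map $s\mapsto s+\beta^2s(|\s V_k|^2-s^2)$ is increasing on $[a,b]$. It moves both endpoints inward by at least a constant times $\beta^2$, which exceeds the error in \eqref{eq:cubic}. By induction, $|\s U_0^{(t)}|\le b$ and $a\le|\s U_k^{(t)}|\le b$ for all $t$ and all $k\ne0$.

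\paragraph{Step 2: The phases move slowly.}
Write $[\zeta]=\zeta/|\zeta|$ for a nonzero complex number $\zeta$. For small $\beta$ the multiplier in \eqref{eq:cubic} is at least $1/2$, so each $[\s U_k^{(t)}]$ moves by at most $C\beta^4$ per step. By hypothesis,
\[
  2\eta\triangleq\min_\ell\max_{k\ne0}\big|[\s U_k]-[\omega^{-k\ell}\s V_k]\big|>0 .
\]
For $t\le\eta/(C\beta^4)$ and any $\ell$, some $k\ne0$ therefore has $\big|[\s U_k^{(t)}]-[\omega^{-k\ell}\s V_k]\big|\ge\eta$. The identity
\[
  |\zeta-\zeta'|^2=(|\zeta|-|\zeta'|)^2+|\zeta||\zeta'|\,\big|[\zeta]-[\zeta']\big|^2
\]
now gives $\|u^{(t)}-\T_\ell v\|\ge a\eta$. Multiplying by $\beta=\|x^\star\|$ completes the proof.\qed

\end{document}
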